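# On Structured Knowledge Compilation for Equality-Free First-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Grounding a first-order sentence over a domain of size $n$ gives a Boolean function that one would like to compile into a small tractable circuit. Meng et al. exhibited a two-variable ($\mathbf{FO}^2$) sentence that needs size $2^{\Omega(n)}$, and gave an $\mathbf{FO}^2$ compiler producing OBDDs and structured d-DNNFs. We determine which sentences have small circuits in these languages, for any number of variables. We consider relational sentences without equality or constants, where predicates of arity at least three, if present, hold only on tuples of distinct elements.

Every such sentence either is equivalent on finite structures to a *layered* sentence and has OBDDs of constant width, or requires structured d-DNNF size $2^{\Omega(n)}$ under every vtree. The result is unconditional and extends to all properties invariant under duplicating elements. Over unary and binary predicates, it implies that any such sentence with subexponential structured d-DNNFs is equivalent to an $\mathbf{FO}^2$ sentence of quantifier depth two. For $\mathbf{FO}^2$, the optimal size is $O(n^2)$ or $2^{\Theta(n)}$, and recognizing the first case is coNEXPTIME-complete. With three variables, it is undecidable.

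## 1 Introduction

Knowledge compilation turns a logical theory into a circuit on which counting, conditioning and sampling are easy [7]. Among its target languages, OBDDs, SDDs and structured d-DNNFs decompose their variables along one fixed tree. This allows circuits built on the same tree to be combined efficiently.

Meng et al. [13] studied compilation for groundings of a fixed $\mathbf{FO}^2$ sentence. They proved that

$$\Gamma_P=\big(\forall x\exists y:P(x,y)\big)\wedge\big(\forall x\exists y:P(y,x)\big)$$

requires DNNF size $2^{\Omega(n)}$. They also developed a compiler whose output is essentially an OBDD, and raised the questions of better variable orders and of sentences with three variables. A single hard sentence, however, does not tell us which other sentences compile well. In this paper, we ask which sentences have small structured circuits, and how to construct these circuits when they exist.

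We work, as [13] does, without equality or constants. Unary and binary predicates are unrestricted, and predicates of higher arity must be false on tuples with a repeated element. In this setting we give a complete answer.

- **Hardness.** A sentence that is not equivalent to a layered one requires structured d-DNNF size $2^{\Omega(n)}$ (Theorem 4). Roughly, a sentence is layered if each atom uses all variables in scope and each predicate always has its arguments quantified in the same order.
- **Compilation.** A layered sentence has constant-width OBDDs, computable in time linear in the number of ground atoms (Theorem 14).

Thus no sentence has optimal size between linear in the grounding's variables and $2^{\Omega(n)}$. Over the vocabularies of [13], a third variable never yields a new property with subexponential structured d-DNNFs.

The lower bound cannot start from a known hard subformula, since the sentence is arbitrary. We use symmetry instead. A small circuit gives partitions of the atoms whose communication matrices have low rank, and permuting the domain gives many more. A rank inequality lets us intersect these partitions until one is concentrated around a fixed tuple of elements. Low rank there forces an exact local symmetry of the sentence on all finite structures. These symmetries eliminate the predicates of highest arity, and we proceed by induction.

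Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the lower bound, and Section 5 gives the compiler. Section 6 treats unary and binary vocabularies.

## 2 Related Work

The closest results concern unions of conjunctive queries (UCQs). Jha and Suciu [12] showed that inversion-free UCQs have constant-width OBDDs, while the others need exponential OBDDs. Beame and Liew [2] extended the hardness to SDDs, and Bova and Szeider [5] to structured d-DNNFs. These proofs extract a hard function from an inversion in the query. Our theorem contains the resulting size dichotomy for constant-free UCQs (Remark 15), and allows negation, quantifier alternation and recursion.

Layered sentences adapt the inversion-free expressions of [12], and our compiler follows their construction. They also resemble Herzig's ordered fragment [11].

Other classifications cover non-repeating queries with negation, through #P-hardness [8], and monotone CNFs and DNFs of bounded arity and degree [1]. Mengel and Vinall-Smeeth [14] recently classified self-join-free conjunctive queries for unstructured d-DNNF. That result, like the lower bound of [13], concerns stronger circuits than ours but far fewer sentences.

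The link between structured circuits and communication matrices is due to [15, 4]. The rank inequality we use was proved by Cadney, Huber, Linden and Winter [6] in quantum information theory.

## 3 Preliminaries

### 3.1 First-Order Logic and Blow-Ups

Formulas contain no equality, constants or function symbols. Structures are finite and nonempty, and equivalence refers to such structures. Vocabularies are finite and may include nullary predicates.

A predicate may be declared *irreflexive*. It is then false on every tuple with a repeated element, and such tuples do not give ground atoms. **Throughout, all predicates of arity at least three are irreflexive.** The only ground atoms with repeated arguments are therefore the *loops* $P(a,a)$ of binary predicates not declared irreflexive. The *support* of an atom is its set of arguments.

**Definition 1 (Blow-up).** A structure $\mathcal B$ is a *blow-up* of $\mathcal A$ if there is a surjection $h$ from the domain of $\mathcal B$ to that of $\mathcal A$ such that $\mathcal B\models P(\bar b)$ iff $\mathcal A\models P(h(\bar b))$, for all predicates $P$ and tuples $\bar b$. *Cloning* an element is the blow-up that adds one more preimage of it. A property $\mathcal C$ of structures is *invariant* if $\mathcal A\in\mathcal C\Leftrightarrow\mathcal B\in\mathcal C$ whenever $\mathcal B$ is a blow-up of $\mathcal A$.

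By induction on formulas, $\mathcal B\models\varphi(\bar b)$ iff $\mathcal A\models\varphi(h(\bar b))$. So every sentence defines an invariant property. Any two blow-ups of one structure have a common blow-up, whose elements are the pairs with equal image.

The *grounding* $F_n$ of $\mathcal C$ is the Boolean function, on the ground atoms over $[n]$, that accepts the members of $\mathcal C$. For invariant $\mathcal C$, it is unchanged by permutations of $[n]$.

### 3.2 Knowledge Compilation

A *vtree* is a binary tree whose leaves are the Boolean variables. A *structured d-DNNF* is a circuit in negation normal form satisfying two conditions for some vtree:

- The children of each $\vee$-node are pairwise inconsistent.
- Each $\wedge$-node has two children, whose variables lie in the left and right subtrees, respectively, of some vtree node.

The size $|C|$ of a circuit is its number of edges. OBDDs and SDDs are structured d-DNNFs up to a constant factor in size.

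For a Boolean function $F$ and a set $Y$ of its variables, consider the matrix of values of $F$ with rows indexed by assignments to $Y$ and columns by assignments to the other variables. We write $\mathrm{rk}(Y)$ for its real rank and put $\rho(Y)=\log_2\max(1,\mathrm{rk}(Y))$.

### 3.3 Layered Sentences

A *layering* gives each predicate an ordered partition of its argument positions into nonempty layers. The *flag* of an atom with distinct arguments is the sequence of sets of arguments in these layers. The flag of a loop $P(x,x)$ is $(\{x\})$.

**Definition 2 (Layered sentence).** Consider sentences built from atoms, Boolean connectives and quantifier blocks $\exists\bar y$, $\forall\bar y$, where nested blocks bind different variables. Such a sentence is *layered* if, for some layering, every atom has a flag equal to the sequence of blocks enclosing it, outermost first.

**Example 3.** The sentences $\forall x:(U(x)\leftrightarrow\exists y:P(x,y))$ and

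$$\forall xy:\big(E(x,y)\to E(y,x)\wedge\exists z:S(x,y,z)\big)$$

are layered. The layers are $(\{1\},\{2\})$ for $P$, $(\{1,2\})$ for $E$, and $(\{1,2\},\{3\})$ for $S$. The sentence $\Gamma_P$ is not layered, because its conjuncts need opposite layerings of $P$.

## 4 Hardness of Structured Compilation

**Theorem 4.** *Let $\mathcal C$ be an invariant property over a vocabulary whose predicates of arity at least three are irreflexive. If no layered sentence defines $\mathcal C$, then there is $c>0$ such that, for all large $n$, every structured d-DNNF for $F_n$ has size at least $2^{cn}$.*

We need two known facts about rank. We include a proof of the first.

**Lemma 5 (cf. [15, 4]).** *If $C$ is a structured d-DNNF and $Y$ is the set of variables below a node of its vtree, then $\mathrm{rk}(Y)\le|C|+2$.*

*Proof.* Let $U$ be the span of the constant $1$ and the functions computed at nodes that mention only variables of $Y$. Then $\dim U\le|C|+2$. We show that every node computes a sum of products $ug$, with $u\in U$ and $g$ independent of $Y$.

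This is clear for leaves and for nodes that mention only $Y$. An $\vee$-node computes the sum of its children. Any remaining $\wedge$-node has, by structuredness, a child mentioning no variable of $Y$, and multiplying by this child preserves the form. ∎

**Theorem 6 ([6, Theorem 1]).** *For any function and any sets $Y,Z$ of its variables, $\rho(Y\cap Z)\le\rho(Y)+\rho(Z)$.*

The statement in [6] is $r_A\le r_{AB}\,r_{AC}$ for the Schmidt ranks of a four-party tensor. We take $A=Y\cap Z$, $B=Y\setminus Z$ and $C=Z\setminus Y$. Since $\rho$ is unchanged by complementation, the same bound holds for $Y\cup Z$ and $Y\setminus Z$.

### 4.1 Cheap Cuts

Suppose that the lower bound of Theorem 4 fails. Then $F_n$ has structured d-DNNFs of size $2^{o(n)}$ along some infinite set of domain sizes. Fix a nonprincipal ultrafilter containing this set.

For the rest of Section 4, $o(\cdot)$ and $\Omega(\cdot)$ refer to limits along this ultrafilter, and statements about $n$ are meant for almost all $n$. This only avoids repeated passage to subsequences. Every nonnegative sequence is either $o(n)$ or $\Omega(n)$, and a choice among finitely many options can be taken independent of $n$.

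The induction must keep certain atoms together. A *bundling* is an equivalence relation on ground atoms that is preserved by renaming elements and relates only atoms with the same support. Its classes are *bundles*.

A *slice* of a predicate $P$ is obtained by pinning a proper subset of its argument positions, possibly empty, to fixed distinct elements. It consists of all matching $P$-atoms over $[n]$ with distinct arguments.

**Definition 7 (Cheap cut).** A *cheap cut* is a sequence $Y=(Y_n)$ of unions of bundles with $\rho(Y_n)=o(n)$ for $F_n$. The property is *splittable* if every slice $D$ has a cheap cut $Y$ such that both $|D\cap Y|$ and $|D\setminus Y|$ are $\Omega(|D|)$.

By Theorem 6, cheap cuts are closed under Boolean operations. They are also closed under permutations of $[n]$, which may depend on $n$.

**Proposition 8.** *An invariant property that is splittable for some bundling is defined by a layered sentence whose layering gives equal flags to bundled atoms.*

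*Proof of Theorem 4.* Use singleton bundles. Given a slice $D$, descend the vtree, always toward the child containing more of $D$, until at most $2/3$ of $D$ remains. At least $1/3$ remains at that point, and the resulting cut is cheap by Lemma 5. So $\mathcal C$ is splittable, and Proposition 8 gives a layered definition of it. ∎

We prove Proposition 8 by induction on the maximum arity $r$. Suppose $r\le1$. Two structures with the same nullary values and the same set of realized unary types are blow-ups of one structure. So $\mathcal C$ is defined by a Boolean combination of nullary atoms and sentences $\exists x:\tau(x)$, where $\tau$ is a conjunction of unary literals. This sentence is layered, and atoms with equal supports have equal flags.

From now on, $r\ge2$ and $\mathcal C$ is splittable.

### 4.2 Classes and Packets

For an $r$-element set $X$, let $\mathrm{Top}(X)$ be the set of atoms with support $X$. We call them *top atoms*. We write $K[v\mapsto b]$ for the result of renaming $v$ to $b$ in a set $K$ of atoms.

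Let $v\in X$ and $A=X\setminus\{v\}$. A set $K\subseteq\mathrm{Top}(X)$ is *$v$-cheap* if there is a cheap cut $Y$, its *witness*, such that:

- every atom of $Y$ contains all elements of $A$; and
- $Y\cap\mathrm{Top}(A\cup\{b\})=K[v\mapsto b]$ for $\Omega(n)$ elements $b\notin A$, which we call *good*.

This notion is preserved by renaming, so it applies to $r$-sets in any domain. A $v$-cheap set is a union of bundles.

**Lemma 9.** *The $v$-cheap sets are closed under intersection and difference. Every atom of $\mathrm{Top}(X)$ lies in a $v$-cheap set for some $v\in X$.*

*Proof.* Given two witnesses, permute one of them, fixing $A$, so that they share $\Omega(n)$ good elements. Their intersection and difference are then the required witnesses.

For the second statement, let $P$ have arity $r$. For $i=0,\dots,r-1$, we find a slice $D$ of $P$ with a set $A_i$ of $i$ pinned elements, and a cheap cut $Y$, such that

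$$\text{all atoms of }Y\text{ contain }A_i,\qquad |D\cap Y|=\Omega(|D|).$$

For $i=0$, let $Y$ contain all atoms. Now suppose $i<r-1$, and let $Z$ be a cheap cut splitting $D$.

Choose two random atoms of $D$ with disjoint sets of unpinned arguments. With probability $\Omega(1)$, the first is in $Z$ and the second is not. Change the first into the second one argument at a time. For some position $j$, the change at $j$ leaves $Z$ with probability $\Omega(1)$. By averaging, this remains true after conditioning on suitable old and new arguments $a,a'$ at position $j$. After permuting, we may assume that $a,a'$ do not depend on $n$.

Let $D'\subseteq D$ be the slice that also pins position $j$ to $a$, and put

$$Z'=Z\setminus(a\ a')Z,$$

where $(a\ a')$ is the transposition. This cut is cheap and contains $\Omega(|D'|)$ atoms of $D'$. Each of its atoms contains $a$ or $a'$, because all other atoms are fixed by the transposition.

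Take $r+1$ further elements $c_0,\dots,c_r$ and put $Z''=\bigcap_l(a'\ c_l)Z'$. An atom of $Z''$ avoiding $a$ would contain every $c_l$, which is impossible. Atoms of $D'\cap Z'$ that avoid $a'$ and all $c_l$ remain in $Z''$. Hence $|D'\cap Z''|=\Omega(|D'|)$.

Finally, let $\pi$ be a random permutation fixing $A_i$ pointwise. Each atom of $D$ lies in $\pi Y$ with the same probability $\Omega(1)$. So for some $\pi$, the slice $D'$ and the cut $\pi Y\cap Z''$ complete the step.

At $i=r-1$, the slice has one atom for each $b\notin A_i$, and $\Omega(n)$ of these atoms lie in $Y$. For $\Omega(n)$ of the corresponding $b$, the sets $Y\cap\mathrm{Top}(A_i\cup\{b\})$ agree up to renaming $b$. This places a $P$-atom in a $v$-cheap set, and all top $P$-atoms are renamings of it. ∎

The minimal nonempty $v$-cheap sets are the *$v$-classes*. By Lemma 9, they are disjoint for each $v$, and the classes for all $v$ together cover $\mathrm{Top}(X)$.

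Two atoms of $\mathrm{Top}(X)$ belong to the same *packet* if, for every $v$, they lie in the same $v$-class or both lie in none. The *head* of a packet is the nonempty set of those $v$ for which it lies in a $v$-class. The rest of $X$ is its *base*. Every class is a union of packets, and every packet is a union of bundles.

A cut *divides* a set of atoms if it contains some but not all of them.

**Lemma 10.** *Let $Z$ be a cheap cut. Uniformly over all $(r-1)$-sets $A\subseteq[n]$, there are only $o(n)$ elements $b$ for which $Z$ divides a $b$-class of $\mathrm{Top}(A\cup\{b\})$.*

*Proof.* Suppose not. Choose a worst $A$ for each $n$, and permute so that $A$ is fixed. By pigeonhole, there are a $v$-class $K$ and a nonempty $K'\subsetneq K$ with $Z\cap K[v\mapsto b]=K'[v\mapsto b]$ for $\Omega(n)$ elements $b$. Permute a witness $Y$ for $K$ so that $\Omega(n)$ of these elements are good. Then $Y\cap Z$ is a witness for $K'$, contradicting the minimality of $K$. ∎

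### 4.3 Swaps

A *label* of a set of atoms is a truth assignment to it. We identify labels of renamed copies of a set. Given a $v$-class $K\subseteq\mathrm{Top}(X)$ and an element $w\notin X$, the *swap* of $K$ between $v$ and $w$ exchanges the labels of $K$ and $K[v\mapsto w]$.

The next lemma turns an asymptotic rank bound into a statement about every finite structure.

**Lemma 11.** *Swaps preserve membership in $\mathcal C$.*

*Proof.* Suppose that a swap turns $\mathcal A$ into $\mathcal A'$ and that exactly one of them is in $\mathcal C$. Put $A=X\setminus\{v\}$.

We may assume that $\mathcal A$ has an element outside $X\cup\{w\}$. Otherwise, clone some $a\in A$ in both structures. The results differ by two swaps, one for each copy of $a$. One of these swaps changes membership, and the other copy of $a$ is the required element.

Let $Y$ be a witness for $K$. Choose a set $B$ of $2m$ good elements, with $m=\Omega(n)$ and $2m\le n/2$. Fix a surjection from $[n]\setminus B$ onto the domain of $\mathcal A$ without $v,w$ that is the identity on $A$ and sends nothing else to $A$. For an $m$-subset $T\subseteq B$, extend it by sending $T$ to $v$ and $B\setminus T$ to $w$. This defines a blow-up $\mathcal A_T$.

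For $m$-subsets $S,T\subseteq B$, let $\mathcal A_{S,T}$ agree with $\mathcal A_S$ on $Y$ and with $\mathcal A_T$ elsewhere. An atom of $Y$ contains $A$ and at most one other element. So $\mathcal A_{S,T}$ differs from $\mathcal A_T$ only on the sets $K[v\mapsto b]$ with $b\in S\triangle T$, where the labels belonging to $v$ and $w$ are interchanged. There are three cases.

- If $S=T$, then $\mathcal A_{S,T}$ is a blow-up of $\mathcal A$.
- If $S=B\setminus T$, it is a blow-up of $\mathcal A'$.
- Otherwise, $S$ and $T$ divide $B$ into four nonempty parts. Then $\mathcal A_{S,T}$ is a blow-up of one fixed structure, obtained from $\mathcal A$ by cloning $v$ and $w$ and swapping between the two clones.

Let $\gamma\in\{0,1\}$ be the value of $F_n$ in the third case. Exactly one of the first two cases has a different value. So the matrix $\big(F_n(\mathcal A_{S,T})\big)_{S,T}$ is the constant matrix $\gamma$ plus or minus a permutation matrix. Therefore

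$$\mathrm{rk}(Y)\ge\binom{2m}{m}-1=2^{\Omega(n)},$$

contradicting that $Y$ is cheap. ∎

### 4.4 Summaries

Consider a packet $p\subseteq\mathrm{Top}(\{x_1,\dots,x_r\})$ with base $\{x_1,\dots,x_k\}$, and a label $\lambda$ of $p$, read as a conjunction of literals. For each such pair, introduce the predicate

$$R_\lambda(x_1,\dots,x_k)\ :\Leftrightarrow\ \exists x_{k+1}\dots x_r:\lambda(x_1,\dots,x_r).\tag{1}$$

The quantifiers range over all elements. If $r\ge3$, the formula for an all-false label always holds, as one can repeat an argument. In that case we omit the all-false labels. The remaining $R_\lambda$ are false on tuples with repetitions, and we declare them irreflexive.

The *summary* $\mathcal A^\flat$ has the same domain as $\mathcal A$. It keeps the predicates of arity below $r$ and replaces those of arity $r$ by the $R_\lambda$. If $r=2$, it also keeps the loops as unary predicates. Its vocabulary has maximum arity below $r$. Since these definitions are equality-free, taking summaries commutes with blow-ups.

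**Lemma 12.** *If $\mathcal A^\flat=\mathcal B^\flat$, then $\mathcal A\in\mathcal C$ iff $\mathcal B\in\mathcal C$.*

*Proof.* Write $\approx$ for having the same membership in $\mathcal C$. We first prove two local statements about arbitrary pairs of structures.

**Step 1: changing one class.** Suppose that $\mathcal A$ and $\mathcal B$ differ only on a $v$-class $K\subseteq\mathrm{Top}(X)$, where they have labels $\lambda\ne\mu$. Suppose also that there are $c,d\notin X$ such that $K[v\mapsto c]$ has label $\lambda$ and $K[v\mapsto d]$ has label $\mu$. We show $\mathcal A\approx\mathcal B$.

Let $\mathcal N$ result from doubling each of $v,c,d$ and giving its two copies the labels $\lambda$ and $\mu$. This is the same structure whether we start from $\mathcal A$ or from $\mathcal B$.

In $\mathcal A$, clone $v$ and $c$ once and $d$ twice. Swap between the clone of $v$ and one clone of $d$, and between the clone of $c$ and the other. The result is a blow-up of $\mathcal N$. Thus $\mathcal A\approx\mathcal N$ by Lemma 11, and symmetrically $\mathcal B\approx\mathcal N$.

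**Step 2: changing one support.** Call a label of a packet $p\subseteq\mathrm{Top}(X)$ *available* if it is carried by a copy of $p$ whose head has been renamed to distinct elements outside $X$. We use the following construction.

> *Claim.* Let $\emptyset\ne W\subseteq X$, choose a $w$-class $K_w$ for each $w\in W$, and put $I=\bigcap_{w\in W}K_w$. Let $\lambda$ be a label of $I$ that is available on every packet in $I$, and suppose that some element lies outside $X$. Then we can create new elements $W'$ such that $I[W\mapsto W']$ has label $\lambda$. The construction clones only elements outside $X$, and its swaps involve only atoms containing elements that it has created.

We prove the claim by downward induction on $|W|$. Every packet in $I$ has a head containing $W$, and at most one has head exactly $W$. If there is such a packet, let $W'$ consist of clones of the elements that make its label available. Otherwise, use arbitrary clones of an element outside $X$.

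Next, for each $u\in X\setminus W$ and each $u$-class $K_u$ in turn, put $J=I\cap K_u$ and do the following.

1. By induction, create $W''$ and $u''$ such that $J[W\mapsto W'',u\mapsto u'']$ has label $\lambda|_J$.
2. For each $w\in W$ in turn, swap the current copy of $K_w$ between $w''$ and $w'$. As $J\subseteq K_w$, this moves the label to $J[W\mapsto W',u\mapsto u'']$.
3. Swap $K_u[W\mapsto W']$ between $u$ and $u''$.

The first two operations change only atoms containing elements created in this round, so they leave $I[W\mapsto W']$ unchanged. The third gives $J[W\mapsto W']$ its required label and leaves the rest of $I[W\mapsto W']$ unchanged. A packet with head $W$ lies in no $K_u$, and every other packet in $I$ lies in some $K_u$. This proves the claim.

Now suppose that $\mathcal A$ and $\mathcal B$ differ only on $\mathrm{Top}(X)$, and that all packet labels on $X$, in both structures, are available. We show $\mathcal A\approx\mathcal B$.

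By changing one class at a time, we may assume that they differ only on one $v$-class $K$. Apply the claim twice, with $W=\{v\}$ and $I=K$, to create elements $c,d$ carrying the two labels of $K$. The construction neither reads nor changes $\mathrm{Top}(X)$. So we can perform it identically in both structures, after which they still differ only on $K$. Step 1 now applies.

**Step 3: changing all supports.** Let $\mathcal A^\flat=\mathcal B^\flat$ have domain $\Delta$. Blow up both structures to $\Delta\times[4r]$. The blow-ups differ only on top atoms. Call an $r$-set even or odd according to the sum of its second coordinates.

Suppose that a packet on $X$ has label $\lambda$ in one blow-up. Then the formula in (1) holds at the projection of its base, in both $\mathcal A$ and $\mathcal B$. In either structure, lift the existential witnesses using distinct second coordinates that do not occur in $X$. At most $2r-1$ values are excluded for the last coordinate, so we can choose its parity. Thus $\lambda$ is available in each blow-up, both through an even set and through an odd set.

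Transform the first blow-up into the second one support at a time, first on all even sets and then on all odd sets. In the first phase, the unchanged odd sets provide availability. In the second, the finished even sets do. Step 2 applies to every change. ∎

### 4.5 Induction on the Arity

**The case $r=2$.** Summaries have only unary and nullary predicates. If two summaries have the same nullary values and realize the same unary types, they have a common blow-up. By Lemma 12, the original structures then agree on $\mathcal C$.

So $\mathcal C$ is defined by a Boolean combination of nullary atoms and sentences $\exists x:\tau(x)$ about the summary. Substitute the definitions (1). Give each top atom the flag consisting of the base of its packet, if nonempty, followed by the head. The resulting sentence is layered. Bundled top atoms share a packet, so all bundled atoms have equal flags.

**The case $r\ge3$.** We must define an invariant property on all structures over the summary vocabulary and show that it is splittable.

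For a new ground atom $R_\lambda(\bar a)$, with $\lambda$ a label of $p$, its *cell* is the set of packets $p(\bar a,\bar b)$. Here $\bar b$ ranges over tuples of distinct elements outside $\bar a$. A cell is an orbit under the permutations fixing its base pointwise, so cells are equal or disjoint. We bundle new atoms that have the same cell, and keep the old bundles on the retained predicates.

Call $R_\lambda(\bar a)$ and $R_\mu(\bar a')$ *synonyms* if $\lambda(\bar a,\bar b)$ and $\mu(\bar a',\bar b')$ are the same set of ground literals for some such $\bar b,\bar b'$. Synonyms have equal values in every summary.

For a structure $\mathcal D$ over the summary vocabulary, obtain $\mathcal D^*$ by making all synonyms of true atoms true. This operation is defined by disjunctions of atoms with permuted arguments, so it commutes with blow-ups. Put

$$\mathcal C^\flat=\{\mathcal D:\text{some blow-up of }\mathcal D^*\text{ is the summary of a member of }\mathcal C\}.$$

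This property is invariant. Indeed, two blow-ups of $\mathcal D^*$ have a common blow-up, and a blow-up of $\mathcal A^\flat$ is the summary of a blow-up of $\mathcal A$. Lemma 12 also gives

$$\mathcal A^\flat=\mathcal D^*\quad\Longrightarrow\quad\big(\mathcal A\in\mathcal C\Leftrightarrow\mathcal D\in\mathcal C^\flat\big).\tag{2}$$

**Lemma 13.** *The property $\mathcal C^\flat$ is splittable.*

*Proof.* Let $Z$ be a cheap cut for $\mathcal C$, and fix $0<\varepsilon\le1/4$. Call a cell *inner* if at least an $\varepsilon$ fraction of its packets lie inside $Z$. Call it *outer* if at least an $\varepsilon$ fraction are disjoint from $Z$.

Apply Lemma 10 after fixing all but one element of the head. It shows that $Z$ divides only an $o(1)$ fraction of the packets in each cell, uniformly over cells. So every cell is inner or outer, possibly both.

Choose any collection of inner cells such that all unchosen cells are outer. Let $Z^\flat$ consist of the retained atoms in $Z$ and the new atoms of the chosen cells. We show that $Z^\flat$ is cheap for $\mathcal C^\flat$.

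For each new atom $R_\lambda(\bar a)$, select a packet $p(\bar a,\bar b)$ that lies inside $Z$ if the atom is in $Z^\flat$, and is disjoint from $Z$ otherwise. Each atom has $\Omega(n)$ candidate supports, and each support is a candidate for $O(1)$ atoms. By Hall's theorem, we can make all selected supports distinct.

Given $\mathcal D$ over $[n]$, build $\mathcal A$ as follows. Copy the retained atoms. For each true atom $R_\lambda(\bar a)$, give its selected packet the label $\lambda$. Make all other top atoms false.

The only packets containing a true atom are those just labelled, so $\mathcal A^\flat=\mathcal D^*$. The values of $\mathcal A$ on $Z$ depend only on those of $\mathcal D$ on $Z^\flat$, and likewise for the complements. By (2), the rank of $Z^\flat$ for $\mathcal C^\flat$ is at most that of $Z$ for $\mathcal C$.

It remains to split a slice $D^\flat$. If its predicate is retained, take a cut $Z$ that splits it for $\mathcal C$. Otherwise it is a slice of some $R_\lambda$. Pick an atom $e$ of the corresponding packet $p$. Then

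$$D=\{e(\bar a,\bar b):R_\lambda(\bar a)\in D^\flat\}$$

is a slice for $\mathcal C$. Take a cheap cut $Z$ with at least a constant fraction $\theta>0$ of $D$ on each side, and put $\varepsilon=\theta/4$.

For a random atom of $D^\flat$, a random packet in its cell lies inside $Z$ with probability at least $\theta-o(1)$. So at least a $\theta/2$ fraction of $D^\flat$ has an inner cell. The same holds for outer cells. Each cell accounts for $O(1)$ atoms of $D^\flat$. We can therefore distribute the cells that are both inner and outer so that each side of $Z^\flat$ gets $\Omega(|D^\flat|)$ atoms. ∎

*Proof of Proposition 8, concluded.* By induction, $\mathcal C^\flat$ has a layered definition $\Gamma^\flat$ with equal flags on bundles. Since $(\mathcal A^\flat)^*=\mathcal A^\flat$, statement (2) gives $\mathcal A\in\mathcal C$ iff $\mathcal A^\flat\models\Gamma^\flat$.

Substitute (1) into $\Gamma^\flat$, using fresh variables. For a top atom in a packet $p$, take the common flag of the new atoms whose cell contains $p$, and append the head of $p$. This rule is preserved by renaming, so it extends the layering to the predicates of arity $r$.

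Each substituted atom lies under the blocks of the atom it replaces, followed by the head block. Hence the sentence is layered. Bundled top atoms share a packet and therefore a flag. ∎

## 5 OBDD Compilation for Layered Sentences

**Theorem 14.** *Fix a layered sentence over a vocabulary of maximum arity $r$, with predicates of arity at least three irreflexive. Its groundings have OBDDs of constant width and size $O(n^r)$, computable with $O(n^r)$ word operations.*

*Proof.* Write all blocks existentially, and replace blocks enclosing no atom by truth values. At most $r$ variables are then in scope at any point.

We first restrict each block to distinct elements that are not already in use. Consider an instantiation with a repetition. If at least three variables are in scope, all atoms below the block are false, so the instantiation contributes a constant. If two variables are in scope, both denote one element $x$, and it contributes a Boolean combination $\psi^\circ(x)$ of loops.

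Add these contributions as separate disjuncts. In the second case, use $\psi^\circ(x)$ for a block $\exists y$ below $x$, and $\exists x:\psi^\circ(x)$ for a block $\exists xy$. The flag condition is preserved.

Now consider the prefix tree of sequences $(B_1,\dots,B_l)$ of disjoint nonempty subsets of $[n]$ with total size at most $r$. It has $O(n^r)$ nodes. Store each ground atom at its flag, and read the atoms in depth-first order.

For each node on the current path, we remember two things:

- the values of the $O(1)$ atoms stored there;
- one bit for each quantified subformula and each assignment of its enclosing blocks bijectively onto $B_1,\dots,B_l$, recording whether a witness has been found.

When a child is finished, its data determine the body of each relevant subformula under each matching assignment. Indeed, this body is a Boolean combination of atoms stored at the child and quantified subformulas recorded there. We update the parent's bits and discard the child's data. At the end, the root's data determine the sentence.

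The path has at most $r+1$ nodes, so the procedure has $O(1)$ states at each step. Tabulating its transitions gives the OBDD. ∎

**Remark 15.** For properties closed under homomorphisms, such as constant-free UCQs and Datalog queries, the size dichotomy needs no restriction on the vocabulary. Replace each predicate by one irreflexive predicate for each pattern of equalities among its arguments. Ground atoms correspond one to one. A blow-up in the new vocabulary maps homomorphically onto the original structure and contains a copy of it. So the property is invariant, and Theorems 4 and 14 apply.

## 6 Unary and Binary Vocabularies

In this section all predicates have arity at most two, as in [13], and none needs to be irreflexive. Every atom of a layered sentence then lies under at most two quantified variables. Theorem 4 gives the following.

**Corollary 16.** *Suppose that an equality-free sentence over such a vocabulary, with any number of variables, has structured d-DNNFs of size $2^{o(n)}$ along an infinite set of domain sizes. Then it is equivalent to an $\mathbf{FO}^2$ sentence of quantifier depth at most two, and has OBDDs of size $O(n^2)$.*

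There is also a simple test. An *orientation* $L$ contains one or both of $P(x,y)$ and $P(y,x)$ for each binary predicate $P$. For distinct $a,b,c$, the *$L$-swap at $(a;b,c)$* exchanges the labels of $L(a,b)$ and $L(a,c)$.

**Proposition 17.** *An invariant property over such a vocabulary has a layered definition iff it is closed under $L$-swaps for some orientation $L$.*

*Proof.* Given a layering, let $L$ contain the atoms on $x,y$ that have $x$ in their first layer. An $L$-swap preserves all unary atoms and loops. For each $x$, it preserves the set of labels that the atoms with flag $(\{x\},\{y\})$ take as $y$ varies. It also preserves the set of labels that the atoms with flag $(\{x,y\})$ take on ordered pairs. These data and the nullary values determine a layered sentence.

Conversely, Lemma 12 and the case $r=2$ of Section 4.5 produce a layered definition from just four facts about classes. They are preserved by renaming, they are disjoint for each $v$, they cover the top atoms, and their swaps preserve membership. All four hold if we take $L(a,v)$ as the only $v$-class of $\mathrm{Top}(\{a,v\})$. ∎

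**Example 18.** Consider transitivity of $P$. The graph with edges $a\to c$ and $b\to d$ is transitive. If $P(x,y)\in L$, the swap at $(a;b,c)$ turns it into the path $a\to b\to d$, which is not. Reversing the edges handles the remaining orientation. So transitivity requires structured d-DNNF size $2^{\Omega(n)}$.

**Theorem 19.** *For an equality-free $\mathbf{FO}^2$ sentence over unary and binary predicates, the minimum structured d-DNNF size is either $O(n^2)$ or $2^{\Theta(n)}$. Deciding whether it is $O(n^2)$ is coNEXPTIME-complete. For three-variable sentences, this question is undecidable.*

*Proof.* For the first statement, only the upper bound $2^{O(n)}$ remains. Pass to a Scott normal form $\forall x\forall y:\phi\wedge\bigwedge_k\forall x\exists y:\psi_k$ with auxiliary unary predicates, such that each original model has exactly one satisfying expansion.

For each of the $2^{O(n)}$ assignments to all unary atoms and loops, build an OBDD over the original atoms. It checks the original unary atoms and loops, and then reads the pairs in lexicographic order, checking $\phi$. As in [13], it remembers which of the $O(n)$ existential requirements have been met. These OBDDs have size $2^{O(n)}$, a common order and disjoint models. Their disjunction is the required circuit.

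For a given $L$, a violation of swap closure is a finite model of a polynomial-size $\mathbf{FO}^2$ sentence with equality. This sentence uses two copies of the vocabulary and three unary predicates marking distinct singletons $a,b,c$. It says that the copies differ by the swap, and that the input sentence holds in exactly one of them.

Satisfiable $\mathbf{FO}^2$ sentences with equality have models of exponential size [10]. So in nondeterministic exponential time we can guess and check a violation for each of the exponentially many orientations. Proposition 17 gives membership in coNEXPTIME.

For hardness, map $\Gamma$ to $\Gamma\wedge\Gamma_P$, with $P$ fresh. If $\Gamma$ has no finite model, all groundings are false. Otherwise, cloning gives it models of every large size. Conditioning on such a model leaves the grounding of $\Gamma_P$, which needs size $2^{\Omega(n)}$ [13]. Finite satisfiability without equality, over unary and binary predicates, is NEXPTIME-hard for two variables [9, 10] and undecidable for three [3]. ∎

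## 7 Conclusion and Discussion

We classified equality-free, constant-free sentences by their structured d-DNNF size, assuming that predicates of arity at least three are irreflexive. Sentences equivalent to layered ones have constant-width OBDDs, and all others need size $2^{\Omega(n)}$. Three questions remain outside this result.

First, the criterion does not describe unstructured d-DNNF. Consider the sentence that requires $\forall x\exists y:P(x,y)$ when $U$ is nonempty and $\forall x\exists y:P(y,x)$ otherwise. It has d-DNNFs of size $O(n^2)$, because the two cases can use different orders. Yet directed four-cycles violate Proposition 17 for every orientation. A similar separation is known for UCQs [2].

Second, we do not know whether irreflexivity can be dropped in higher arities. Without it, cloning $v$ copies $P(a,v,v)$ to the top atom $P(a,v,v')$. The summary predicates are then constrained by atoms with smaller support, and the construction in Lemma 13 no longer applies.

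Finally, equality and counting quantifiers break invariance under blow-ups. Lemmas 9 and 10 use only invariance under permutations, so they remain available as a starting point for $\mathbf C^2$ and for first-order logic with equality.

## References

1. A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 2020.
2. P. Beame, V. Liew. New limits for knowledge compilation and applications to exact model counting. *UAI*, 2015.
3. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
4. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
5. S. Bova, S. Szeider. Circuit treewidth, sentential decision, and query compilation. *PODS*, 2017.
6. J. Cadney, M. Huber, N. Linden, A. Winter. Inequalities for the ranks of multipartite quantum states. *Linear Algebra and its Applications*, 2014. Numbering as in arXiv:1308.0539.
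7. A. Darwiche, P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research*, 2002.
8. R. Fink, D. Olteanu. Dichotomies for queries with negation in probabilistic databases. *ACM Transactions on Database Systems*, 2016.
9. M. Fürer. The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). *Logic and Machines*, LNCS 171, 1984.
10. E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bulletin of Symbolic Logic*, 1997.
11. A. Herzig. A new decidable fragment of first order logic. *Third Logical Biennial*, Varna, 1990.
12. A. Jha, D. Suciu. Knowledge compilation meets database theory: compiling queries to decision diagrams. *Theory of Computing Systems*, 2013.
13. Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang, O. Kuželka. On knowledge compilation for two-variable first-order logic. *SAT*, 2026. arXiv:2605.11796.
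14. S. Mengel, H. Vinall-Smeeth. New compilation lower bounds for lineages. arXiv:2612.18629, 2026.
15. K. Pipatsrisawat, A. Darwiche. A lower bound on the size of decomposable negation normal form. *AAAI*, 2010.
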